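\documentclass[preprint,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OC}{\mathrm{OC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{The Decidability Boundary of Observation Consistency\\ for Positive Varieties of Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observation consistency is used to transfer observability between a discrete-event system and its abstraction. Its verification has recently been shown undecidable for regular languages. We determine exactly which positive varieties of regular languages inherit this undecidability, when the plant is a deterministic finite automaton and the alphabets are part of the input. The problem is undecidable if the variety contains $(ab)^*$, and it is in 2-EXPSPACE otherwise. For the largest positive variety without $(ab)^*$, it is 2-EXPSPACE-complete. Undecidability holds already for parallel compositions of one-slot buffers, even if the abstraction is an observer and the plant is locally observation consistent.
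\end{abstract}

\end{frontmatter}

\section{Introduction}
Hierarchical supervisory control handles a large discrete-event system~\cite{CL08} by designing the supervisor for an abstraction of the plant. The design can be carried back to the plant only if the two levels fit together. Under complete observation, a standard requirement of this kind is the {\em observer property\/}~\cite{WW96}. For partial observation, Boutin et al.~\cite{B11} added {\em observation consistency\/} (OC) and {\em local observation consistency\/} (LOC). Komenda and Masopust~\cite{KM23} later introduced the stronger {\em modified observation consistency\/} (MOC) to preserve supremal normal sublanguages.

For deterministic finite automata, LOC can be verified in polynomial time~\cite{M26}. The verification of OC is much harder. Masopust~\cite{M12} proved it undecidable for linear, deterministic context-free languages. He asked about the regular case and, should that be undecidable too, for a decidable sufficient condition that does not force all observable events to the high level. The regular case was shown PSPACE-hard in~\cite{KM23}, which also gives restrictions on the alphabets that imply MOC. Recently, Miao, Komenda, Masopust, and Ji~\cite{MKMJ26} proved that OC and MOC are undecidable for deterministic finite automata with five events. They also showed that both problems are PSPACE-complete if every cycle of the plant contains an observable high-level event. Their reduction uses an arbitrary rational relation, and their decidable case restricts the choice of observable and high-level events. Thus, these results do not tell which classes of plants cause the undecidability.

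In this paper, we answer this question for all {\em positive varieties}, that is, classes of regular languages closed under finite unions, finite intersections, quotients, and inverse homomorphisms. The plant is given by a deterministic automaton, and the alphabets are part of the input. We prove that OC is undecidable for a positive variety if and only if the variety contains $(ab)^*$. The undecidable instances are parallel compositions of one-slot buffers, and they satisfy both LOC and the observer property; unlike those of~\cite{MKMJ26}, they do not have a fixed alphabet. For all other positive varieties, one algorithm decides OC in doubly exponential space, whatever events are observable or high-level. We prove a matching lower bound for the largest of these varieties. The algorithm tests a bounded form of OC, which is decidable for all regular plants and lies between the two undecidable conditions MOC and OC. It is therefore a sufficient condition of the kind requested in~\cite{M12}.

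\section{Preliminaries and definitions}
We use the standard notation of supervisory control~\cite{CL08}. The empty string is $\eps$, and $|w|_a$ is the number of occurrences of $a$ in $w$. For $\Sigma'\subseteq\Sigma$, the {\em projection\/} onto $\Sigma'$ is the homomorphism that erases the events outside $\Sigma'$ and keeps the others. A {\em generator\/} $G=(Q,\Sigma,\delta,q_0)$ is a deterministic finite automaton with a partial transition function. Its language $L(G)$ consists of the strings $w$ for which $\delta(q_0,w)$ is defined, and it is prefix-closed. The {\em parallel composition\/} of languages $L_i\subseteq\Sigma_i^*$ is the set of strings over $\bigcup_i\Sigma_i$ whose projection onto each $\Sigma_i$ belongs to $L_i$.

A {\em one-slot buffer\/} is a language $(IO)^*(I\cup\{\eps\})$ over $I\cup O$, where $I$ and $O$ are disjoint. It describes an initially empty slot that is filled by the events of $I$ and emptied by those of $O$. Exchanging the roles of the two sets describes an initially full slot.

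The {\em quotients\/} of a language $K$ are the languages $u^{-1}Kv^{-1}=\{w\mid uwv\in K\}$. A {\em positive variety\/}~\cite{P95} assigns to each alphabet $\Sigma$ a family of regular languages, including $\emptyset$ and $\Sigma^*$, so that the resulting class is closed under union, intersection, quotients, and inverse images under homomorphisms of free monoids. Cano G\'omez and Pin~\cite{CP04} proved that there is a largest positive variety not containing $(ab)^*$, denoted by $\W$, and that membership in $\W$ is decidable.

The {\em syntactic preorder\/} of $K$ is defined by $x\preceq y$ if $uxv\in K$ implies $uyv\in K$ for all strings $u,v$. We write $x\equiv y$ if $x\preceq y$ and $y\preceq x$. Both relations are compatible with concatenation. If $K$ is regular, then $\equiv$ has finitely many classes and $K$ has finitely many quotients. The set $\{y\mid x\preceq y\}$ is an intersection of quotients of $K$, and so it belongs to every positive variety containing $K$.

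A {\em distance automaton\/} is a nondeterministic finite automaton without $\eps$-transitions whose transitions have cost $0$ or $1$. The cost of an accepted string is the least total cost of an accepting run. The automaton is {\em limited\/} if the costs of accepted strings are bounded.

\begin{theorem}[\cite{H00,LP04}]\label{thm:limited}
There is a polynomial $p$ such that, in every limited distance automaton with $N$ states, every accepted string has cost at most $2^{p(N)}$.
\end{theorem}

Finally, 2-EXPSPACE is the class of problems decidable in space $2^{2^{n^{O(1)}}}$.

\section{Observation consistency}
Let $\Sigma_o,\Sigma_{hi}\subseteq\Sigma$ be the sets of observable and high-level events. We use the projections $P:\Sigma^*\to\Sigma_o^*$, $A:\Sigma^*\to\Sigma_{hi}^*$, and $P_{hi}:\Sigma_{hi}^*\to(\Sigma_{hi}\cap\Sigma_o)^*$, and we call $P(s)$ the {\em observation\/} and $A(s)$ the {\em abstraction\/} of $s$. Events outside $\Sigma_{hi}$ are {\em low-level}, and events outside $\Sigma_{hi}\cup\Sigma_o$ are {\em hidden}.

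Let $L\subseteq\Sigma^*$ be prefix-closed. A pair $(t,t')$ of strings of $A(L)$ is {\em compatible\/} if $P_{hi}(t)=P_{hi}(t')$. A {\em witness\/} for $(t,t')$ is a pair $(s,s')$ of strings of $L$ with $A(s)=t$, $A(s')=t'$, and $P(s)=P(s')$.

\begin{definition}[Observation consistency~\cite{B11}]
The language $L$ is {\em observation consistent\/} if every compatible pair has a witness.
\end{definition}

The three related conditions mentioned above are as follows.
\begin{itemize}
\item The projection $A$ is an {\em observer\/} for $L$ if, whenever $s\in L$ and $A(s)t\in A(L)$, there is $u$ with $su\in L$ and $A(u)=t$.
\item The language $L$ is LOC for a set $\Sigma_c$ of controllable events if, whenever $s,s'\in L$, $P(s)=P(s')$, $e\in\Sigma_c\cap\Sigma_{hi}$, and $A(s)e,A(s')e\in A(L)$, there are strings $u,u'$ of low-level events with $P(u)=P(u')$ and $sue,s'u'e\in L$.
\item The language $L$ is MOC if, whenever $s\in L$ and $(A(s),t')$ is compatible, there is $s'\in L$ with $A(s')=t'$ and $P(s')=P(s)$.
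\end{itemize}

Our algorithm is based on the following restriction of witnesses.

\begin{definition}[Bounded observation consistency]
For $k\ge0$, the language $L$ is {\em $k$-OC\/} if every compatible pair has a witness $(s,s')$ such that $P(s)$ does not contain $k+1$ consecutive low-level events.
\end{definition}

Clearly, $k$-OC implies OC.

\begin{proposition}\label{prop:bounded}
Let $G$ be a generator with $n$ states over $\Sigma$. Whether $L(G)$ is $k$-OC is decidable in space polynomial in $n(|\Sigma|+1)^{k+1}$. Moreover, if $L(G)$ is MOC, then it is $n$-OC.
\end{proposition}
\begin{proof}
A compatible pair has a unique form $t=t_0c_1t_1\cdots c_rt_r$, $t'=t_0'c_1t_1'\cdots c_rt_r'$ with $c_i\in\Sigma_{hi}\cap\Sigma_o$ and $t_i,t_i'\in(\Sigma_{hi}\setminus\Sigma_o)^*$. Using a new symbol $\diamond$, encode the pair by
\[
 t_0\diamond t_0'\;c_1\;t_1\diamond t_1'\cdots c_r\;t_r\diamond t_r'\,.
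\]
Consider a nondeterministic automaton that simulates two copies of $G$. At the beginning of each block $t_i\diamond t_i'$, it guesses a string $x\in(\Sigma_o\setminus\Sigma_{hi})^*$ of length at most $k$. While reading $t_i$, it moves the first copy along a string with abstraction $t_i$ and observation $x$, executing low-level events as $\eps$-transitions. While reading $t_i'$, it does the same with the second copy and the same $x$. Each $c_i$ is executed by both copies. The automaton stores two states of $G$, the string $x$, a position in $x$, and the active copy. It accepts exactly the codes of the pairs that have a witness as required by $k$-OC.

Omitting $x$ and the constraints involving it gives an automaton for the codes of all compatible pairs. Thus, $k$-OC is an inclusion between two nondeterministic automata, and it is decidable in space polynomial in their size.

Now assume MOC, and let $(t,t')$ be compatible. Take a shortest $s_0\in L(G)$ with $P_{hi}(A(s_0))=P_{hi}(t)$. Every factor of $s_0$ of length $n$ contains an event of $\Sigma_{hi}\cap\Sigma_o$, since otherwise a cycle could be removed. Hence $P(s_0)$ does not contain $n$ consecutive low-level events. Applying MOC to $s_0$ and each of $t,t'$ gives a witness with observation $P(s_0)$.
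\qed\end{proof}

\section{Main Result}
For a positive variety $\V$, let $\OC(\V)$ be the following problem. An instance consists of a generator $G$ over an alphabet $\Sigma$, promised to satisfy $L(G)\in\V$, and of sets $\Sigma_o,\Sigma_{hi}\subseteq\Sigma$. The question is whether $L(G)$ is observation consistent.

\begin{theorem}\label{thm:main}
Let $\V$ be a positive variety.
\begin{enumerate}
\item[(i)] If $(ab)^*\notin\V$, then $\OC(\V)$ is in 2-EXPSPACE.
\item[(ii)] If $(ab)^*\in\V$, then $\OC(\V)$ is undecidable. This holds even for instances in which $L(G)$ is a parallel composition of one-slot buffers, $A$ is an observer for $L(G)$, and $L(G)$ is LOC for every set of controllable events.
\item[(iii)] The problem $\OC(\W)$ is 2-EXPSPACE-complete under polynomial-time reductions.
\end{enumerate}
\end{theorem}

We first prove (i). We then describe an encoding of computations that serves for both (ii) and (iii).

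\subsection{The decidable case}
We show that, in the absence of $(ab)^*$, witnesses need only a bounded number of low-level events. In the next two lemmas, $\V$ is a positive variety not containing $(ab)^*$, the language $K\subseteq\Theta^*$ belongs to $\V$, and $\preceq$ is its syntactic preorder. The first lemma is closely related to the algebraic description of $\W$ in~\cite{CP04}; we prove it directly. The second changes the number of occurrences of a letter inside an idempotent factor, an idea used in~\cite{CGP13} to study commutative closures of languages of $\W$.

\begin{lemma}\label{lem:unbalanced}
Let $g:\{a,b\}^*\to\Theta^*$ be a homomorphism with $g(ab)\equiv g(abab)$. Then there is $z\in\{a,b\}^*$ with $|z|_a<|z|_b$ and $g(ab)\preceq g(z)$.
\end{lemma}
\begin{proof}
Put $\|z\|=|z|_a-|z|_b$, and suppose that $g(ab)\preceq g(z)$ always implies $\|z\|\ge0$. The homomorphism $h$ with $h(a)=aba$ and $h(b)=bab$ preserves $\|\cdot\|$. The language
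\[
 J=\{z\in\{a,b\}^*\mid g(ab)\preceq g(h(z))\}
\]
belongs to $\V$, and it contains $(ab)^+$ because $h(ab)=(ab)^3$.

We claim that $\|z'\|\ge0$ for every prefix $z'$ of every $z\in J$. Otherwise, the shortest offending prefix ends with $b$ and has value $-1$, so $h(z)=z_1\,ab\,z_2$ with $\|z_1\|=-1$. Iterating $g(ab)\preceq g(z_1)g(ab)g(z_2)$ gives $g(ab)\preceq g(z_1^r\,ab\,z_2^r)$ for all $r$. Choose $r\ge1$ with $g(z_1)^r\equiv g(z_1)^{2r}$. Then $g(ab)\preceq g(z_1^{jr}\,ab\,z_2^r)$ for all $j\ge1$. For large $j$, we have $\|z_1^{jr}\,ab\,z_2^r\|<0$, contrary to the supposition. This proves the claim.

Let $\sigma$ be the homomorphism exchanging $a$ and $b$. The language $J'=\{z\mid a\sigma(z)b\in J\}$ belongs to $\V$ and contains $(ab)^*$. Let $z\in J\cap J'$. The claim, applied to $z$ and to $a\sigma(z)b$, shows that $0\le\|z'\|\le1$ for all prefixes $z'$ of $z$, and that $\|z\|=0$. Therefore $(ab)^+\subseteq J\cap J'\subseteq(ab)^*$. But then $\V$ contains $(ab)^{-1}(J\cap J')=(ab)^*$, a contradiction.
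\qed\end{proof}

\begin{lemma}\label{lem:sparse}
For every $\Theta_{lo}\subseteq\Theta$, there is a constant $k$ with the following property. For every $w\in K$, some $w'\in K$ has the same projection onto $\Theta\setminus\Theta_{lo}$ as $w$ and has at most $k$ occurrences of letters of $\Theta_{lo}$.
\end{lemma}
\begin{proof}
Whether a string $z$ satisfies Lemma~\ref{lem:unbalanced} depends only on the $\equiv$-classes of $g(a)$ and $g(b)$. If $z$ satisfies it, then so does $zab$. Hence there is $\ell\ge2$, independent of $g$, such that $z$ can always be chosen with $|z|_a<|z|_b=\ell$.

Among the strings of $K$ with the given projection, let $w'$ have the fewest letters of $\Theta_{lo}$, and let $o\in\Theta_{lo}$. Color each pair of occurrences of $o$ in $w'$ by the $\equiv$-class of the factor strictly between them. By Ramsey's theorem, if $|w'|_o$ exceeds a constant depending only on $K$, there are $\ell+1$ occurrences all of whose pairs have the same color. In that case,
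\[
 w'=w_0\,oy_1\,oy_2\cdots oy_\ell\,w_1
 \quad\text{with}\quad
 y_1\equiv\dots\equiv y_\ell\equiv y_1oy_2\,.
\]
Put $g(a)=o$ and $g(b)=y_1$. Then $g(abab)\equiv g(ab)\equiv oy_1\cdots oy_\ell$. Take $z$ as above, and obtain $v$ from $z$ by replacing each $a$ with $o$ and the $i$th $b$ with $y_i$. We have $oy_1\cdots oy_\ell\preceq g(z)\equiv v$, and so $w_0vw_1\in K$. This string has the same projection as $w'$ and fewer letters of $\Theta_{lo}$, which is impossible. Thus, $|w'|_o$ is bounded for every $o\in\Theta_{lo}$.
\qed\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(i)}
Let $G$ have $n$ states, and let $L=L(G)\in\V$. We use the usual product of two copies of $G$ synchronized on observable events. Put $\Theta=\Sigma_o\cup((\Sigma\setminus\Sigma_o)\times\{1,2\})$. For $j=1,2$, let $\theta_j:\Theta^*\to\Sigma^*$ be the homomorphism that fixes the events of $\Sigma_o$, maps $(e,j)$ to $e$, and erases $(e,3-j)$. The language
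\[
 K=\theta_1^{-1}(L)\cap\theta_2^{-1}(L)
\]
belongs to $\V$ and has a generator $G'$ with $N=n^2$ states. The pairs $(\theta_1(w),\theta_2(w))$ with $w\in K$ are exactly the pairs of strings of $L$ with equal observations. Let $\Theta_{lo}$ consist of the letters of $\Theta$ that come from low-level events. The abstractions $A(\theta_j(w))$ depend only on the projection of $w$ onto $\Theta\setminus\Theta_{lo}$.

Define a distance automaton over $\Theta\setminus\Theta_{lo}$ with the states and the initial state of $G'$, all states being accepting. It has a transition from $q$ to $q'$ under $e$ if $G'$ goes from $q$ to $q'$ under $xe$ for some $x\in\Theta_{lo}^*$. The cost is $0$ if $x=\eps$ is possible, and $1$ otherwise. This automaton accepts the projection of $K$, and it is limited by Lemma~\ref{lem:sparse}. By Theorem~\ref{thm:limited}, each accepted string has cost at most $2^{p(N)}$. Each transition of cost $1$ can be realized with $|x|<N$. Hence the conclusion of Lemma~\ref{lem:sparse} holds for $K$ with $k=N2^{p(N)}$.

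It follows that every pair with a witness has a witness whose observation contains at most $k$ low-level events. Thus, $L$ is OC if and only if it is $k$-OC. By Proposition~\ref{prop:bounded}, this is decidable in doubly exponential space.
\qed

\subsection{Encoding of computations}
We follow the classical method of listing all possible errors in a computation~\cite{MS72}. Tape cells carry addresses that are only compared for equality, as in reductions for automata over infinite alphabets~\cite{NSV04}. Here, the comparisons are made through the common observation of two strings.

Fix an integer $m\ge1$ and a deterministic one-tape Turing machine $M$ with a nonempty input. We assume that $M$ never moves to the left of its input and that halting configurations repeat forever. Let $\Gamma$ consist of the tape symbols, including the blank $\Box$, and of the pairs of a state and a tape symbol. Let $F\subseteq\Gamma$ be the pairs with an accepting state. There is a function $f:\Gamma^3\to\Gamma$ that computes the next content of a tape cell from the contents of its left neighbor, itself, and its right neighbor. It returns the middle argument if no argument contains a state. Let $c_1\cdots c_\ell\in\Gamma^*$ be the initial configuration with one blank added at each end. Put
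\[
 D=\{1,\dots,m\}\times\{0,1\},\quad E=D\cup\Gamma,\quad \Delta=\Gamma\cup\{\#\},\quad H=E\cup\{\#\}\,.
\]
The {\em rank\/} of a letter of $D$ is its first component.

A {\em table\/} is a string of $\#((D^*\Gamma)^+\#)^+$. The symbols $\#$ delimit its {\em rows}. A row is a sequence of {\em cells\/} $\alpha\gamma$, each with an {\em address\/} $\alpha\in D^*$ and a {\em content\/} $\gamma\in\Gamma$. A table is {\em proper\/} if the contents of its first row form a string of $c_1\cdots c_\ell\Box^*$, the first and last cells of every row contain $\Box$, and some cell contains a symbol of $F$.

The events of $H$ are high-level and unobservable. We add observable low-level events $@$ and $\hat d$, for $d\in D$, and put $C=\{d\hat d\mid d\in D\}^*$. A string of $C$ copies its abstraction to its observation. A {\em pattern\/} is a concatenation of factors, each of which is a set of events, a language $B^*$ with $B\subseteq H$, or the language $C$.

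The strings of $H^*$ that are not proper tables form the union of the following patterns, where $\Gamma'=\Gamma\setminus\{\Box\}$ and $1\le i\le\ell$:
\begin{equation}\label{eq:format}
\begin{gathered}
 (H\setminus F)^*,\qquad EH^*,\qquad H^*E,\qquad H^*(D\cup\{\#\})\#H^*,\\
 \#D^*c_1\cdots D^*c_{i-1}D^*(\Delta\setminus\{c_i\})H^*,\qquad
 \#D^*c_1\cdots D^*c_\ell E^*\Gamma'H^*,\\
 H^*\#D^*\Gamma'H^*,\qquad H^*\Gamma'\#H^*.
\end{gathered}
\end{equation}
The first line covers the strings that are not tables or contain no symbol of $F$. The second covers a wrong first row, and the third a wrong end of a row.

Let $X=H^*\Delta C\Gamma @$. In a table, this pattern selects a cell and copies its whole address to the observation. A {\em test\/} is one of the following pairs of patterns:
\begin{enumerate}
\item[(T1)] $(\pi,H^*)$ and $(H^*,\pi)$, for each pattern $\pi$ in~\eqref{eq:format};
\item[(T2)] $(YCeH^*,\,YCe'H^*)$, for $Y\in\{H^*\#,X\}$ and distinct $e,e'\in H$ that are not both in $\Gamma$;
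\item[(T3)] $(H^*\Delta C\gamma_1@D^*\gamma_2D^*\gamma_3E^*\#E^*\Gamma C\gamma H^*,\ XC\Gamma H^*)$, for $\gamma_1,\gamma_2,\gamma_3,\gamma\in\Gamma$ with $\gamma\ne f(\gamma_1,\gamma_2,\gamma_3)$.
\end{enumerate}
A test $(\pi_1,\pi_2)$ {\em catches\/} a pair $(u,v)\in H^*\times H^*$ if there are $s_1\in\pi_1$ and $s_2\in\pi_2$ with $A(s_1)=u$, $A(s_2)=v$, and $P(s_1)=P(s_2)$.

\begin{lemma}\label{lem:tests}
If $M$ does not accept, then every pair in $H^*\times H^*$ is caught by some test. If $M$ accepts within $S\ge\ell-2$ tape cells, then, for any $S+2$ distinct addresses, there is a table $u$ using only these addresses such that no test catches $(u,u)$.
\end{lemma}
\begin{proof}
A pair $(u,v)$ escapes (T1) if and only if both strings are proper tables. Assume that they are. Two cells have different addresses if and only if they have prefixes $ze$ and $ze'$, where $z\in D^*$ and $e,e'$ are distinct and not both in $\Gamma$. Moreover, $\#$ never follows a letter of $D$ in a table. Hence the pair escapes (T2) if and only if the following two conditions hold.
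\begin{itemize}
\item Every row of $u$ begins with the same address as every row of $v$.
\item If a cell of $u$ and a cell of $v$ have the same address, then either both end their rows, or neither does and the next cells have the same address.
\end{itemize}
A test (T3) selects three consecutive cells of a row of $u$, with contents $\gamma_1,\gamma_2,\gamma_3$, and a cell of the next row, other than its first, with content $\gamma$. It catches the pair if and only if, for some such selection, the addresses of the cells containing $\gamma_1$ and $\gamma$ are those of two consecutive cells of a row of $v$.

Suppose that no test catches $(u,v)$. By induction along the rows, every row of $u$ has the same sequence of addresses as the first row of $v$. By (T3), every content of $u$ outside the first row and the two outer columns is the value of $f$ on the three contents above it. The rows of $u$ are therefore the successive configurations of $M$ until the head would enter an outer column. If that happens, the corresponding row contains no state, because the outer columns are blank, and neither does any later row. Since $u$ contains a symbol of $F$, the machine accepts.

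Conversely, write an accepting computation as a proper table $u$ with $S+2$ columns, and give each column one of the distinct addresses. Two cells then have the same address if and only if they are in the same column. By the description above, no test catches $(u,u)$.
\qed\end{proof}

Give each test $(\pi_1,\pi_2)$ its own observable low-level event $\iota$, and let $K_j$ be the union of the patterns $\iota\pi_j$ over all tests. We further add unobservable high-level events $\$_1,\$_2$ and observable low-level events $o_1,o_2$. Let $\Sigma$ consist of all the events introduced so far and possibly some hidden events, and put $\Sigma_0=\Sigma\setminus\{\$_1,\$_2\}$. The following use of end markers and of two fallback observations is adapted from~\cite{MKMJ26}.

\begin{lemma}\label{lem:markers}
Let $\Sigma_0^*\subseteq L\subseteq\Sigma_0^*\{\eps,\$_1,\$_2\}$. Assume that, for all $u\in H^*$ and $j\in\{1,2\}$, some string of $L$ has abstraction $u\$_j$ and observation $o_j$. Then $L$ is OC if and only if $(u\$_1,v\$_2)$ has a witness for all $u,v\in H^*$.
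\end{lemma}
\begin{proof}
The language $L$ is prefix-closed, and $A(L)=H^*\{\eps,\$_1,\$_2\}$. All pairs of strings of $A(L)$ are compatible, because no high-level event is observable. The pairs $(u\$_j,v\$_j)$ have witnesses by assumption. If $u\in H^*$ and $s'\in L$, then $(uP(s'),s')$ is a witness for $(u,A(s'))$. Up to symmetry, only the pairs $(u\$_1,v\$_2)$ remain.
\qed\end{proof}

\subsection{The undecidable case}
\paragraph{Proof of Theorem~\ref{thm:main}(ii)}
Take $m=1$ and, for the moment, no hidden events. Consider the regular language
\[
 L_0=\Sigma_0^*\ \cup\ \bigcup_{j=1,2}\Bigl(K_j\cup\Sigma_0^*\,o_j\,(\Sigma_0\setminus\{o_1,o_2\})^*\Bigr)\$_j\,,
\]
which satisfies the assumptions of Lemma~\ref{lem:markers}. The common observation of a witness for $(u\$_1,v\$_2)$ contains neither $o_1$ nor $o_2$, since the last such event would have to be both $o_1$ and $o_2$. So the witness lies in $K_1\$_1\times K_2\$_2$, and it exists if and only if some test catches $(u,v)$. By Lemmas~\ref{lem:tests} and~\ref{lem:markers}, $L_0$ is OC if and only if $M$ does not accept.

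Suppose that $s\in L_0$ and $A(s)t\in A(L_0)$ with $t\neq\eps$. Then $s\in\Sigma_0^*$. Put $u=t$ if $t\in H^*$, and $u=t_0o_j\$_j$ if $t=t_0\$_j$. In both cases, $su\in L_0$ and $A(u)=t$, so $A$ is an observer. Since $u$ does not depend on $s$, the case $|t|=1$ gives LOC for every set of controllable events.

It remains to simulate $L_0$ by buffers. Let $(Q,\Sigma,\delta,q_0)$ be a generator for $L_0$ with all states reachable. We take a buffer $[q]$ for each state $q$, a buffer $[\tau]$ for each transition $\tau$, and two buffers $[e?]$ and $[e!]$ for each $e\in\Sigma$. Initially, only $[q_0]$ is full. For each transition $\tau=(q,e,q')$, we add hidden events $\tau^-,\tau^0,\tau^+$. The events act as follows:
\[
\begin{array}{c|c|c}
 \text{event} & \text{empties} & \text{fills}\\ \hline
 \tau^- & [q] & [\tau],\ [e?]\\
 \tau^0 & [\tau],\ [e?] & [q]\\
 e & [e?] & [e!]\\
 \tau^+ & [\tau],\ [e!] & [q']
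\end{array}
\]
Let $L_1$ be the parallel composition of these buffers. Every reachable set of full buffers has one of three forms.
\begin{itemize}
\item In $\{[q]\}$, exactly the events $\tau^-$ with $\tau$ leaving $q$ are enabled.
\item In $\{[\tau],[e?]\}$, where $e$ labels $\tau$, exactly $e$ and $\tau^0$ are enabled.
\item In $\{[\tau],[e!]\}$, where $e$ labels $\tau$, only $\tau^+$ is enabled.
\end{itemize}
Let $R$ erase the new events. By induction on $s\in L_1$, we have $R(s)\in L_0$, and at most one further event, $\tau^0$ or $\tau^+$, leads to $\{[\delta(q_0,R(s))]\}$. From there, any path of the generator can be followed by executing $\tau^-e\tau^+$ for each of its transitions. Consequently,
\begin{equation}\label{eq:lift}
 s\in L_1\text{ and }R(s)v\in L_0\quad\Longrightarrow\quad sv'\in L_1\text{ for some }v'\text{ with }R(v')=v\,.
\end{equation}
In particular, $R(L_1)=L_0$. Since $R$ preserves abstractions and observations, $L_1$ is OC if and only if $L_0$ is. The observer property passes to $L_1$ by~\eqref{eq:lift}. So does LOC: apply~\eqref{eq:lift} to the continuations $ue$ and $u'e$ available in $L_0$, and cut the resulting strings after $e$.

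Finally, if $(ab)^*\in\V$, then $\V$ contains $(ab)^*\cup(ab)^*b^{-1}=(ab)^*\{\eps,a\}$. A parallel composition of one-slot buffers is a finite intersection of inverse homomorphic images of this language, so $L_1\in\V$. A generator for $L_1$ is computable from $M$ and its input. We have thus reduced non-acceptance of Turing machines to the instances described in (ii).
\qed

\subsection{The lower bound}
To bring the reduction into $\W$, we let the plant forgive a deviation from a pattern if a rank is subsequently repeated with no higher rank in between. Doubly exponentially many addresses have no such repetition, and for them the tests keep their meaning.

\paragraph{Proof of Theorem~\ref{thm:main}(iii)}
The upper bound follows from (i). For the lower bound, fix a machine $M$ deciding a problem in 2-EXPSPACE, and let $S\ge\ell-2$ be its space bound on the given input. Choose $m$, polynomial in the input length, with $2^{2^m-1}\ge S+2$. There are polynomially many tests, each of polynomial size.

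We construct a generator $G$ in polynomial time. The {\em patterns of side $j$\/} are the patterns $\iota\pi_j$ forming $K_j$, together with $o_jH^*$. Each of them is represented by its own chain of gadgets, one gadget for each factor:
\begin{itemize}
\item a set of events is represented by an entry state with transitions under these events to an exit state;
\item a factor $B^*$ is represented by one state with self-loops under $B$;
\item a factor $C$ is represented by a state $c$, which is both the entry and the exit, and states $c_d$ with transitions $c\xrightarrow{d}c_d\xrightarrow{\hat d}c$, for $d\in D$.
\end{itemize}
The initial state of $G$ is linked to the first entry of each chain, and each exit is linked to the next entry of its chain. Every link is labeled by its own hidden event. Up to hidden events, the strings leading to the last exit of a chain are exactly those of its pattern.

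Next, add states $g_0,\dots,g_m,\top,\bot$. In the initial state and in the states of the chains, every transition under $\Sigma_0$ that is still undefined leads to $g_0$. In the state $g_i$,
\begin{itemize}
\item a letter of $D$ of rank $j$ leads to $\top$ if $j=i$, and to $g_{\max(i,j)}$ otherwise;
\item a letter of $\Delta$ leads to $\bot$;
\item every low-level event labels a self-loop.
\end{itemize}
The states $\top$ and $\bot$ have self-loops under all of $\Sigma_0$. The event $\$_j$ is enabled exactly in $\top$ and in the last exits of the chains of side $j$, and it leads to a new state without outgoing transitions. The language $L(G)$ satisfies the assumptions of Lemma~\ref{lem:markers}.

We show that $L(G)$ is OC if and only if $M$ does not accept. If $M$ does not accept, then every pair $(u,v)$ is caught by a test, and the two chains of this test provide a witness for $(u\$_1,v\$_2)$. Hence $L(G)$ is OC.

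Assume that $M$ accepts. Define sequences of ranks by $\rho_1=1$ and $\rho_{i+1}=\rho_i\,(i+1)\,\rho_i$. The sequence $\rho_m$ has length $2^m-1$, and any two equal terms in it are separated by a larger one. There are $2^{2^m-1}\ge S+2$ addresses with the sequence of ranks $\rho_m$. By Lemma~\ref{lem:tests}, there is a table $u$ with such addresses for which no test catches $(u,u)$.

To reach $\top$, the generator must read two letters of $D$ of the same rank, separated only by low-level events and letters of smaller rank. Hence no string with abstraction $u$ reaches $\top$. A witness for $(u\$_1,u\$_2)$ would therefore run through a chain of side $1$ and a chain of side $2$. Their first observable events would agree, so the chains would belong to the same test, and this test would catch $(u,u)$. Thus, $L(G)$ is not OC.

It remains to prove that $L(G)\in\W$. Consider the regular languages for which there is $r_0$ such that the syntactic preorder satisfies
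\begin{equation}\label{eq:identity}
 (xy)^r\preceq(xy)^r\,y\,(xy)^r\qquad\text{for all strings $x,y$ and all $r\ge r_0$.}
\end{equation}
This condition holds for $\emptyset$ and $\Sigma^*$, and it is preserved by union, intersection, quotients, and inverse homomorphisms. It fails for $(ab)^*$ with $x=a$ and $y=b$. It therefore defines a positive variety contained in $\W$, and it suffices to verify~\eqref{eq:identity} for $L(G)$.

Complete $G$ with a rejecting sink, and write $q\cdot w$ for the state reached from $q$ under $w$. Let $r\ge3$ be at least the number of states, and let $w=xy$; we may assume that $w\ne\eps$. Let $q$ be the state reached under $w^r$ from an arbitrary state. We claim that
\[
 q\cdot yw^r\in\{q,\top\}\,.
\]
Every string that $G$ can execute from some state can also be executed from $\top$, so the claim implies~\eqref{eq:identity}.

By the choice of $r$, some positive power of $w$ leads from $q$ to $q$. If the strongly connected component of $q$ is $\{q\}$, then all events of $w$ label self-loops at $q$, and the claim holds. Otherwise, the component is the gadget of a factor $C$. Then $w$ consists of events $d$ and $\hat d$ and contains a letter of $D$. Inside the gadget, the target of a transition is determined by its label. Hence $q\cdot w=q$, and if the run from $q$ under $yw$ stays in the gadget, then it ends in $q$ and $q\cdot yw^r=q$.

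If the run leaves the gadget, then it does so to $g_0$. Let $i$ be the highest rank in $w$. The state $q\cdot yw$ is $\top$ or $g_j$ with $j\le i$. One more copy of $w$ leads to $g_i$ or $\top$, and another leads to $\top$. This proves the claim and completes the proof of Theorem~\ref{thm:main}.
\qed

\section{Conclusion}
For positive varieties of regular languages, the decidability of observation consistency depends only on whether the variety can express strict alternation of two events. If it can, the problem is undecidable even under the observer property and local observation consistency. If it cannot, witnesses need at most exponentially many low-level events. This gives an algorithm working in doubly exponential space, and the problem is 2-EXPSPACE-complete for the largest such variety. For an arbitrary generator with $n$ states, $n$-OC is a decidable sufficient condition for OC that holds whenever MOC does.

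Our lower bounds use alphabets that grow with the instance. We have not determined the exact complexity for each positive variety contained in $\W$, and we leave open the corresponding classification for MOC.

\end{document}
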